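# When does the Pitman–Yor sampling formula determine disclosure risk?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Favaro, Panero and Rigon computed the posterior distribution of the number $\tau_1$ of sample uniques that are population uniques, assuming that all $N$ records come from a Pitman–Yor process. Only $n$ records are observed, and many priors give their partition exactly the same law. We determine how far the formula extends to all such priors. The Pitman–Yor parameters are fixed, $n\to\infty$, and the error is total variation averaged over the sample. For discount $\alpha<1/2$ the formula holds uniformly in $N$. For $\alpha=1/2$ it holds if and only if $N=o(n^2)$. For $\alpha>1/2$ there is a sharp cutoff at $N=n^2/\{(2\alpha-1)\log n\}$, beyond which we construct priors that give the Pitman–Yor credible intervals vanishing coverage. For $\alpha>0$ and $N/n^2\to\infty$, the largest factor by which the Pitman–Yor estimator falls short in mean is asymptotic to $\Gamma(2-\alpha)(4N/n^2)^{1-\alpha}$.

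**MSC2020 subject classifications:** Primary 62F15, 62G05; secondary 60G09.

**Keywords and phrases:** Bayesian robustness, disclosure risk, exchangeable partition, moment problem, Pitman–Yor process.

## 1. Introduction

An agency that publishes $n$ records from a population of size $N$ must judge how easily they can be linked to individuals. Records are grouped into cells by their identifying variables, and a link is certain when a record is alone in its cell in the whole population. The number $\tau_1$ of such records in the sample is a standard measure of risk (Bethlehem et al. [3]). It depends on the $N-n$ unobserved records, so every assessment of it is an extrapolation.

Two lines of work address this extrapolation from the sample partition. The first places a prior on the cell probabilities. Samuels [18] used the Dirichlet process. Favaro, Panero and Rigon [7] used the Pitman–Yor process, to reduce underestimation under heavy tails, and obtained the posterior of $\tau_1$ in closed form. The second line studies the worst case over populations. Camerlenghi et al. [5] showed that uniformly consistent estimation of $\tau_1/n$ ends when $N$ is of order $n\log n$. See Polyanskiy and Wu [16] and Favaro and Naulet [6] for related results on unseen species.

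In [7] the prior is fitted through the marginal likelihood of the sample partition, and it is checked against the observed frequency counts. Both steps see the prior only through the law of the partition of $n$ records. The posterior formula, however, is derived from the law of all $N$ records. We ask how much of this stronger assumption is needed. Call a prior *matching* if it gives the partition of $n$ records exactly the Pitman–Yor law. No Bayes factor or test based on that partition can tell two matching priors apart.

For fixed parameters and large $n$, we find the population sizes at which all matching priors share the posterior of [7], in expected total variation. If $\alpha<1/2$, these are all population sizes. If $\alpha=1/2$, they are the sizes $N=o(n^2)$. If $\alpha>1/2$, the worst-case distance jumps from $0$ to $1$ at $N=n^2/\{(2\alpha-1)\log n\}$.

This is a question of Bayesian robustness (Berger [2]), and to our knowledge it has not been studied for random partitions. The closest result we know concerns binary sequences. Bogdanov et al. [4, Theorem 1.2] showed that two sufficiently long exchangeable binary sequences with equal $n$-dimensional marginals have $N$-dimensional marginals within $O(N^{3/2})e^{-cn^2/N}$. The same quadratic scale appears in approximate inclusion–exclusion (Linial and Nisan [11]). Newman [12] studies when a finite marginal determines an exchangeable law exactly.

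Three features separate our problem from the binary one. There are infinitely many cells. The posterior conditions on the whole sample, which already uses all $n$ known moments. Finally, a lower bound must reproduce the probability of every partition of $n$ records, and not only the moments of one measure on an interval.

Section 2 states the results, Section 3 evaluates them in examples, and Section 4 discusses their scope. The proofs are in the Appendices.

## 2. Inference for $\tau_1$ under matching priors

As in [7], the records $X_1,X_2,\ldots$ are independent draws from cell probabilities $P=(p_j)_{j\ge1}$, where $\sum_jp_j=1$ and $P$ has a prior $\Pi$. Let $\Psi_m$ be the partition of $\{1,\ldots,m\}$ induced by the first $m$ records. It has $K_m$ blocks, of which $M_{1,m}$ are singletons. Then $\tau_1$ is the number of $i\le n$ that are singletons of $\Psi_N$. We write $(x)_{(d)}$ and $(x)_{[d]}$ for rising and falling factorials.

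### 2.1. Matching priors

Fix $\alpha\in[0,1)$ and $\theta>-\alpha$. Let $\Pi_0$ be the Pitman–Yor prior, with probability $\mathbb P_0$ and expectation $\mathbb E_0$. It gives a partition with block sizes $n_1,\ldots,n_k$ the probability

$$\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{(\theta+1)_{(n-1)}}\prod_{j=1}^k(1-\alpha)_{(n_j-1)}.\tag{1}$$

If $\alpha>0$, then $M_{1,n}/n^\alpha$ has an almost surely positive limit (Pitman [14, Chapter 3]). By [7, Theorem 1], the posterior mean of $\tau_1$ is

$$\hat\tau_1=wM_{1,n},\qquad w=\prod_{i=n}^{N-1}\Big(1-\frac{1-\alpha}{\theta+i}\Big).$$

The posterior second factorial moment is $(M_{1,n})_{[2]}\prod_{i=n}^{N-1}\{1-2(1-\alpha)/(\theta+i)\}$, which is at most $\hat\tau_1^2$. Hence

$$\operatorname{Var}_0(\tau_1\mid\Psi_n)\le\hat\tau_1.\tag{2}$$

Let $\mathcal M_n$ be the set of priors under which $\Psi_n$ has law (1). Under each of them $\hat\tau_1$ has mean $a=\mathbb E_0\tau_1\asymp nN^{\alpha-1}$. We study

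$$\Delta_{n,N}=\sup_{\Pi\in\mathcal M_n}\mathbb E_0\,d_{\rm TV}\big\{\mathbb P_\Pi(\tau_1\in\cdot\mid\Psi_n),\ \mathbb P_0(\tau_1\in\cdot\mid\Psi_n)\big\}.$$

Equivalently, $\Delta_{n,N}$ is the largest total variation distance between the laws of $(\Psi_n,\tau_1)$ under $\Pi$ and under $\Pi_0$.

### 2.2. Posterior inference for $\tau_1$

Limits are taken as $n\to\infty$, with $N=N_n>n$.

**Theorem 1.**

*i) If $0\le\alpha<1/2$, then $\sup_{N>n}\Delta_{n,N}\to0$.*

*ii) If $\alpha=1/2$, then $\Delta_{n,N}\to0$ if and only if $N/n^2\to0$.*

*iii) If $1/2<\alpha<1$, put $N^*=n^2/\{(2\alpha-1)\log n\}$. For every $\varepsilon\in(0,1)$,*

$$\Delta_{n,N}\to\begin{cases}0&\text{if }N\le(1-\varepsilon)N^*,\\ 1&\text{if }N\ge(1+\varepsilon)N^*.\end{cases}$$

*In the second case, for every fixed $K$,*

$$\sup_{\Pi\in\mathcal M_n}\mathbb P_\Pi\big(|\tau_1-\hat\tau_1|>K\sqrt{1+\hat\tau_1}\big)\to1.\tag{3}$$

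See Appendices B and D for the proof. The next theorem concerns the point estimator, and it is proved in the same appendices.

**Theorem 2.**

*i) If $N=o(n^2)$, then $\mathbb E_\Pi\tau_1/\mathbb E_\Pi\hat\tau_1\to1$ uniformly over $\mathcal M_n$. If also $a\to\infty$, then $\tau_1/\hat\tau_1\to1$ in probability, uniformly over $\mathcal M_n$.*

*ii) If $0<\alpha<1$ and $N/n^2\to\infty$, then*

$$\sup_{\Pi\in\mathcal M_n}\frac{\mathbb E_\Pi\tau_1}{\mathbb E_\Pi\hat\tau_1}\sim\Gamma(2-\alpha)\Big(\frac{4N}{n^2}\Big)^{1-\alpha}.$$

**Remark 1.** Any interval computed from $\Psi_n$ has coverage under a matching prior within $\Delta_{n,N}$ of its coverage under $\Pi_0$. This includes intervals that use estimated parameters. Conversely, by (2) and (3), the equal-tailed credible intervals of $\Pi_0$, at any fixed level, have worst-case coverage tending to zero beyond the cutoff. Thus for $\alpha>1/2$ and $(1+\varepsilon)N^*\le N=o(n^2)$, the estimator remains consistent while its intervals fail.

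For populations that are not much larger than the sample, the entire partition is determined. See Appendix A for the proof.

**Proposition 1.** *Let $\varepsilon_0=(1-\alpha)/7$. For large $n$, all $\Pi\in\mathcal M_n$ and all $N\le n^{1+\varepsilon_0}$, the laws of $\Psi_N$ under $\Pi$ and $\Pi_0$ are within $e^{-\sqrt n}$ in total variation.*

### 2.3. Outline of the argument

The law of $\Psi_n$ fixes the terms of $\mathbb E(\tau_1-\hat\tau_1)^2$ up to an error of about $a^2e^{-n^2/N}$. We show that the posterior is determined once this error is small compared with the posterior variance, which is about $a$. Near $N=n^2$ we have $a=n^{2\alpha-1+o(1)}$. This accounts for both the transition at $\alpha=1/2$ and the constant in $N^*$.

For the lower bound, we add an oscillation to the intensity of the rare cells and give it a random sign. The sign hides the oscillation at first order. This allows its frequency to be lowered by a factor $\sqrt2$, which is what the sharp constant requires. The resulting prior matches only approximately, and a convexity argument makes the match exact.

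## 3. Illustrations

The figures below evaluate leading-order formulas. They are not finite-sample guarantees.

The simulations in [7] use Zipf exponents $1.25$, $1.5$ and $1.75$, among others. These correspond to the discounts in Table 1. In each case the population size is well below the cutoff. The same is true of the 5% sample of the American Community Survey in [7], where $n^2/N\approx6000$ and $\log n\approx12$.

*Table 1. The cutoff $N^*$.*

| $n$ | $N$ in [7] | $\alpha=4/5$ | $\alpha=2/3$ | $\alpha=4/7$ |
|---|---|---|---|---|
| $500$ | $5000$ | $6.7\times10^4$ | $1.2\times10^5$ | $2.8\times10^5$ |
| $10^5$ | $10^6$ | $1.4\times10^9$ | $2.6\times10^9$ | $6.1\times10^9$ |

A small survey of a large country lies on the other side. For $n=1000$, $N=10^8$ and $\alpha=0.8$, the cutoff is about $2.4\times10^5$, and the factor in Theorem 2 is about $3$.

## 4. Discussion

Within the ranges of Theorem 1, the posterior of [7] is asymptotically a consequence of exchangeability and of the law of the observed partition. Outside them, it also depends on features of the prior that have no effect on that law.

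The hypothesis concerns the law of the sample, and a good fit to one data set does not establish it. Our positive results are therefore compatible with the minimax lower bound of [5]. The priors in our lower bounds depend on $n$, as they must, since a prior that matches for every $n$ gives the same partitions as $\Pi_0$.

We have not treated the window around $N^*$, parameters that vary with $n$, or finite exchangeable populations that admit no super-population. We make no claim that the exponent in Proposition 1 is optimal.

## Appendix A: Proof of Proposition 1

Throughout the appendices $n$ is large. Constants $c,C>0$ may depend on fixed parameters, but not on $n$, $N$ or $\Pi$. We write $\mathbb E_P$ for expectation given $P$.

### A.1. Polynomials in the cell probabilities

Let $\Lambda_m$ be the ranked list of block sizes of $\Psi_m$. Given $\Lambda_m$, the partition $\Psi_m$ is uniform, whatever $P$ is. For positive integers $\mathbf b=(b_1,\ldots,b_r)$, let $g_{\mathbf b}(P)=\sum p_{j_1}^{b_1}\cdots p_{j_r}^{b_r}$, summed over distinct indices. Let $V_d$ be the span of the $g_{\mathbf b}$ with $\sum b_l=d$, and let $V_0$ be the constants.

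These spaces increase with $d$. The functions $P\mapsto\mathbb P_P(\Lambda_d=\pi)$ are multiples of the monomial symmetric functions, so they form a basis of $V_d$. In particular $\dim V_d\le e^{C\sqrt d}$. A prior lies in $\mathcal M_n$ exactly when it agrees with $\Pi_0$ on $V_n$.

Elements of $V_d$ are continuous in $\ell^1$, and stick-breaking shows that $\Pi_0$ has full support. So $V_d$ embeds in $L^2(\Pi_0)$. Choose orthonormal functions $e_i$, with degrees $d(i)$, such that those with $d(i)\le d$ span $V_d$. Define

$$(\mathcal T_mg)(P)=\mathbb E_P\{\mathbb E_0(g\mid\Lambda_m)\},\qquad\lambda_{d,m}=\frac{(m)_{[d]}}{(\theta+m)_{(d)}}.$$

The next lemma belongs to the known spectral theory of the two-parameter model (Petrov [13], Griffiths et al. [8]). We prove it in the form needed here.

**Lemma 1.** *$\mathcal T_me_i=\lambda_{d(i),m}e_i$.*

*Proof.* The quantity $\mathbb E_0(g_{\mathbf b}\mid\Lambda_m)$ is the predictive probability that $d$ new records form a given partition with block sizes $\mathbf b$. Let $\Lambda_m=(n_1,\ldots,n_k)$ and $c_l=(1-\alpha)_{(b_l-1)}$.

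Apart from the denominator $(\theta+m)_{(d)}$, placing block $l$ in old cell $j$ contributes $(n_j-\alpha)_{(b_l)}=h_l(n_j)-\alpha c_l$. Here $h_l$ is monic of degree $b_l$, with $h_l(0)=0$. Placing the block in a new cell contributes $\{\theta+(k+i)\alpha\}c_l$, where $i$ counts earlier new cells. Expanding and applying Vandermonde's identity removes $k$ from the coefficients:

$$(\theta+m)_{(d)}\,\mathbb E_0(g_{\mathbf b}\mid\Lambda_m)=\sum_{S\subset\{1,\ldots,r\}}\ \prod_{i=|S|}^{r-1}(\theta+i\alpha)\prod_{l\notin S}c_l\sum_{(j_l)_{l\in S}\text{ distinct}}\ \prod_{l\in S}h_l(n_{j_l}).$$

Expand each $h_l$ in falling factorials of positive order, and use $\mathbb E_P\sum\prod_l(n_{j_l})_{[a_l]}=(m)_{[\sum a_l]}g_{\mathbf a}(P)$. This gives $\mathcal T_mg_{\mathbf b}-\lambda_{d,m}g_{\mathbf b}\in V_{d-1}$. Since $\mathcal T_m$ is self-adjoint, it acts on $V_d\ominus V_{d-1}$ as the scalar $\lambda_{d,m}$. ∎

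By Lemma 1, the functions $f_{i,m}=\lambda_{d(i),m}^{-1/2}\mathbb E_0(e_i\mid\Lambda_m)$, for $d(i)\le m$, form an orthonormal basis for functions of $\Lambda_m$ under $\mathbb P_0$. They satisfy $\mathbb E_Pf_{i,m}=\lambda_{d(i),m}^{1/2}e_i(P)$.

Suppose that $\pi=(n_1,\ldots,n_k)$ has $k_l$ parts equal to $l$, and that $m\ge2$. By (1),

$$\mathbb P_0(\Lambda_m=\pi)=\frac{m!}{(\theta+1)_{(m-1)}}\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{\prod_lk_l!}\prod_j\frac{(1-\alpha)_{(n_j-1)}}{n_j!}\ge m^{-Ck}.\tag{4}$$

The last product is at least $c^k\prod_jn_j^{-2}$. If $\alpha>0$, the middle factor is at least $c^k/k$, so the probability is also at least $e^{-Cm}$.

**Lemma 2.** *If $\alpha>0$, there is $C_0$ such that $\|q\|_\infty\le e^{C_0n}\mathbb E_0q$ for all nonnegative $q\in V_n$.*

*Proof.* Write $q(P)=\mathbb E_Pf(\Lambda_n)$. We have $\lambda_{d,n}\ge e^{-Cn}$ for $d\le n$. Expanding $f$ in the $f_{i,n}$ gives

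$$\|q\|_\infty^2\le\max f^2\le e^{Cn}\mathbb E_0f^2\le e^{C_0n}\mathbb E_0q^2\le e^{C_0n}\|q\|_\infty\mathbb E_0q.\qquad∎$$

### A.2. Proof of Proposition 1

We first bound the number of blocks. Choose $\rho\in(\alpha,1)$ with $(1-\rho)/3>2\varepsilon_0$. Choose $\beta\ge0$ such that the probability of a new cell satisfies $(\theta+\alpha k)/(\theta+i)\le\rho(k+\beta)/i$ for $1\le k\le i$. Then

$$\mathbb E_0\{(K_{i+1}+\beta)_{(r)}\mid K_i\}\le(K_i+\beta)_{(r)}(1+\rho r/i).$$

Hence $\mathbb E_0K_n^r\le(Cr^{1-\rho}n^\rho)^r$ for $r\le n$. Taking $r=\lceil n^{2/3}\rceil$ gives $\mathbb P_0(K_n>Cn^{(2+\rho)/3})\le e^{-n^{2/3}}$.

Let $m=2N$, and cover the $m$ records by $\lceil m/n\rceil$ groups of size $n$. Under $\Pi$, each group has partition law (1). So there is $k_0=o(n^{1-\varepsilon_0}/\log n)$ such that $B=\{K_m>k_0\}$ has $\mathbb P_\Pi(B)\le ne^{-n^{2/3}}$.

Let $\phi$ be the density of $\Lambda_m$ under $\Pi$ relative to $\Pi_0$, and let $A=\mathbb E_0(\cdot\mid\Lambda_N)$. The density of $\Lambda_N$ is then $A\phi$. By the tower property, $Af_{i,m}=(\lambda_{d,N}/\lambda_{d,m})^{1/2}f_{i,N}$ for $d=d(i)\le N$, and $Af_{i,m}=0$ otherwise. For $n/2<d\le N$,

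$$\frac{\lambda_{d,N}}{\lambda_{d,m}}=\prod_{i=0}^{d-1}\Big\{1-\frac{N(\theta+2i)}{(2N-i)(N+\theta+i)}\Big\}\le2e^{-n^2/(50N)}.$$

Now let $d(i)\le n/2$. A function of $\Lambda_m$ is determined by its expectations under all $P$. So $f_{i,m}$ is a U-statistic of order $d(i)$, and its square is an average of functions of at most $n$ records. Therefore $\mathbb E_\Pi f_{i,m}=\mathbb E_0f_{i,m}$ and $\mathbb E_\Pi f_{i,m}^2=1$. The coefficient of $\phi I_{B^c}-1$ on $f_{i,m}$ is thus $-\mathbb E_\Pi(f_{i,m}I_B)$, whose square is at most $\mathbb P_\Pi(B)$.

By (4), $\|\phi I_{B^c}\|_2^2\le m^{Ck_0}$. Splitting the expansion at degree $n/2$ gives

$$\|A\phi-1\|_1\le\mathbb P_\Pi(B)+\big\{e^{C\sqrt n}\,\mathbb P_\Pi(B)+2e^{-n^2/(50N)}m^{Ck_0}\big\}^{1/2}.$$

Since $n^2/N\ge n^{1-\varepsilon_0}$, this is at most $e^{-\sqrt n}$. ∎

## Appendix B: Proofs of the positive statements

### B.1. Comparison of moments

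Put $x=\sin^2(t/2)$. Then $(1-x)^m=\cos^{2m}(t/2)$ is the characteristic function of a centred Binomial$(2m,1/2)$ variable. By Hoeffding's inequality, its Fourier coefficients beyond frequency $j$ sum to at most $2e^{-j^2/m}$. This gives the classical bound (see [17])

$$\min_{\deg g\le j}\ \sup_{[0,1]}|(1-x)^m-g(x)|\le2e^{-j^2/m}.\tag{5}$$

We need a version that is localized at the origin.

**Lemma 3.** *Let $\mu,\mu_0$ be finite measures on $[0,1]$ with equal moments of orders $0,\ldots,d$. Suppose that $\mu_0[0,x]\le Ax^\beta$ for all $x$, where $0<\beta\le2$. Then $\mu[0,x]\le CAx^\beta$ for $x\ge d^{-2}$. Moreover, for $\varepsilon\in(0,1)$ and $1\le m\le d^2$,*

$$\Big|\int(1-x)^m\,d(\mu-\mu_0)\Big|\le C_\varepsilon Am^{-\beta}e^{-(1-\varepsilon)d^2/m}.$$

*Proof.* Let $j=\lceil1/(3\sqrt x)\rceil$. The function $\{\sin(jt/2)/(j\sin(t/2))\}^6$ is a polynomial in $y=\sin^2(t/2)$ of degree $3(j-1)\le d$. It is at least $c$ on $[0,x]$, and at most $\min\{1,(9x/y)^3\}$. Integrating it against both measures proves the first claim.

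For the second claim, let $f(t)=\cos^{2m}(t/2)$. Multiply its Fourier coefficient at frequency $k$ by $\chi(k/d)$. Here $\chi$ is smooth and even, takes values in $[0,1]$, equals $1$ on $[-1+\varepsilon,1-\varepsilon]$, and vanishes outside $[-1,1]$. The result $g$ is a polynomial in $x$ of degree at most $d$, and $|f-g|\le2e^{-(1-\varepsilon)^2d^2/m}$.

On $[-\pi,\pi]$ we have $f(t)\le e^{-mt^2/4}$. By Poisson summation, the kernel of the multiplier is at most $C_ld(1+d|t|)^{-l}$ in modulus, for every $l$. Since $d\ge\sqrt m$, it follows that $|f-g|\le C_l(1+mx)^{-l}$ for every $l$. A weighted geometric mean of the two bounds gives

$$|f-g|\le C_\varepsilon e^{-(1-\varepsilon)^3d^2/m}(1+mx)^{-3}.$$

By the first claim, $\int(1+mx)^{-3}d(\mu+\mu_0)\le CAm^{-\beta}$. Rename $\varepsilon$ to conclude. ∎

**Lemma 4.** *Let $\Pi\in\mathcal M_n$ and $2n\le N\le n^2/2$. Fix $\varepsilon\in(0,1)$ and put $z=e^{-(1-\varepsilon)n^2/N}$. Then*

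$$|\mathbb E_\Pi\tau_1-a|\le Caz,\qquad\mathbb E_\Pi(\tau_1-\hat\tau_1)^2\le a+C(a+a^2)z+Cn^2e^{-n^{1/3}}.$$

*Proof.* We have

$$\begin{aligned}\mathbb E\tau_1&=n\,\mathbb E\sum_ip_i(1-p_i)^{N-1},\\ \mathbb E(\tau_1)_{[2]}&=(n)_{[2]}\,\mathbb E\sum_{i\ne j}p_ip_j(1-p_i-p_j)^{N-2},\\ \mathbb E\{\tau_1(M_{1,n}-1)\}&=(n)_{[2]}\,\mathbb E\sum_{i\ne j}p_ip_j(1-p_i-p_j)^{n-2}(1-p_i)^{N-n}.\end{aligned}$$

By (1), the measure $\mathbb E_0\sum_ip_i\delta_{p_i}$ is Beta$(1-\alpha,\theta+\alpha)$. Likewise $\mathbb E_0\sum_{i\ne j}p_ip_j\delta_{(p_i,p_j)}$ is a multiple of Dirichlet$(1-\alpha,1-\alpha,\theta+2\alpha)$.

Apply Lemma 3 to $\mathbb E\sum p_i\delta_{p_i}$, with $d=n-1$ and $\beta=1-\alpha$. Apply it also to $\mathbb E\sum p_ip_j\delta_{p_i+p_j}$, with $d=n-2$ and $\beta=2-2\alpha$. The first two quantities then differ from their values under $\Pi_0$ by $O(az)$ and $O(a^2z)$.

For the third, (5) gives a polynomial $g$ of degree at most $\lceil n^{2/3}\rceil$ with $0\le g(x)-(1-x)^{n-2}\le4e^{-n^{1/3}}$. Consider the positive measure $\mathbb E\sum p_ip_jg(p_i+p_j)\delta_{p_i}$. Its moments up to order $n-2-\lceil n^{2/3}\rceil$ are the same under $\Pi$ and $\Pi_0$. Under $\Pi_0$ it gives $[0,x]$ mass at most $Cn^{\alpha-1}x^{1-\alpha}$, because $p_i$ and $p_j/(1-p_i)$ are independent under the Dirichlet law above.

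Apply Lemma 3 and use $w\asymp(n/N)^{1-\alpha}$. The third quantity, multiplied by $w$, differs from its value under $\Pi_0$ by $O(a^2z+n^2e^{-n^{1/3}})$. Now expand $(\tau_1-wM_{1,n})^2$ and use (2). ∎

### B.2. From moments to the posterior

Let $H$ count the marked items in a uniform subset of size $z$ of $m$ items, of which $y$ are marked. The hypergeometric bound of Barbour et al. [1, Section 6.1] states that

$$d_{\rm TV}\{H,\operatorname{Poisson}(\mathbb EH)\}\le1-\frac{\operatorname{Var}H}{\mathbb EH}\le\frac{y+z}{m}.\tag{6}$$

**Lemma 5.** *Suppose that $N>n^{1+\varepsilon_0}$ and $\liminf a>0$. Let $\Pi\in\mathcal M_n$ satisfy $\mathbb E_\Pi\tau_1\sim a$ and $\mathbb E_\Pi(\tau_1-\hat\tau_1)^2\le a+o(a)$. Then the expected total variation distance between $\mathbb P_\Pi(\tau_1\in\cdot\mid\Psi_n)$ and $\operatorname{Poisson}(\hat\tau_1)$ tends to zero.*

*Proof.* The assumptions force $\alpha>0$. Put $L=\lfloor n^{1+\varepsilon_0/2}\rfloor$. Let $Y$ count the population uniques among the first $L$ records, and let $Z$ count the singletons of $\Psi_L$ among the first $n$.

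Condition on $(\Psi_L,Y)$. By exchangeability, the $Y$ population uniques form a uniform subset of the $M_{1,L}$ singletons of $\Psi_L$. So $\tau_1$ is conditionally hypergeometric. Let $\tilde\tau$ and $v$ be its conditional mean and variance, and put $\varrho=\min\{1,(Y+Z)/M_{1,L}\}$, with $0/0=0$.

By Proposition 1, $M_{1,L}/L^\alpha$ converges in law to a positive limit. Also $\mathbb E_\Pi Y=(L/n)\mathbb E_\Pi\tau_1=o(L^\alpha)$ and $\mathbb E_\Pi(Z/M_{1,L})\le n/L$. Hence $\varrho\to0$ in probability. By (6), the conditional law of $\tau_1$ approaches Poisson$(\tilde\tau)$.

Since $\mathbb E_0M_{1,n}^2=O(n^{2\alpha})$, we have $\mathbb E_\Pi\tilde\tau^2\le\mathbb E_\Pi\tau_1^2=O(a^2)$. By (6) and Cauchy–Schwarz, $\mathbb E_\Pi v\ge\mathbb E_\Pi\{\tilde\tau(1-\varrho)\}=a-o(a)$. As $\hat\tau_1$ is a function of $\Psi_L$,

$$\mathbb E_\Pi(\tilde\tau-\hat\tau_1)^2=\mathbb E_\Pi(\tau_1-\hat\tau_1)^2-\mathbb E_\Pi v=o(a).$$

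The distance between Poisson$(\tilde\tau)$ and Poisson$(\hat\tau_1)$ is at most $|\tilde\tau-\hat\tau_1|/\sqrt{\hat\tau_1}$. It tends to zero in probability, because $\hat\tau_1/a$ has a positive limit in law. Averaging conditionally on $\Psi_n$ completes the proof. ∎

### B.3. Conclusion

We may argue along subsequences. If $N\le n^{1+\varepsilon_0}$, Proposition 1 gives $\Delta_{n,N}\to0$. Suppose instead that $n^{1+\varepsilon_0}<N=o(n^2)$ and that, for some $\varepsilon>0$,

$$ae^{-(1-\varepsilon)n^2/N}\to0.\tag{7}$$

If $a\to0$, Lemma 4 shows that $\tau_1=0$ with probability tending to one, uniformly over $\mathcal M_n$. If $\liminf a>0$, Lemmas 4 and 5 apply both to $\Pi$ and to $\Pi_0$. In either case $\Delta_{n,N}\to0$.

Since $a\asymp n^{2\alpha-1}(n^2/N)^{1-\alpha}$, condition (7) holds when $\alpha\le1/2$ and $N=o(n^2)$. It also holds when $\alpha>1/2$ and $\limsup N/N^*<1$.

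For $\alpha<1/2$ it remains to treat larger $N$. Choose $\beta\in(1/(1-\alpha),2)$. At $N=\lceil n^\beta\rceil$, Lemma 4 gives $\sup_\Pi\mathbb E_\Pi\tau_1\to0$, and $\tau_1$ decreases with $N$. This proves every assertion in Theorem 1 that $\Delta_{n,N}\to0$.

Theorem 2 i) follows from Lemma 4 when $N\ge2n$, and from Proposition 1 and (2) when $N<2n$. ∎

## Appendix C: Construction of matching priors

### C.1. Admissible perturbations

From now on $\alpha>0$. Let $\ell(dx)=x^{-\alpha}dx$ on $(0,\infty)$, and let $S_1=\{1\}$ and $S_2=\{-1,1\}$. Fix $r\in\{1,2\}$ and $b\in(0,1)$, and put $\Sigma_b=\{x\in[0,\infty)^r:\sum x_i\le b\}$. Call a sequence of signed measures $\gamma_n$ on $[0,b/r]$ *admissible* if it satisfies two conditions.

**(A1)** We have $\ell+t\gamma_n\ge0$ for $t\in S_r$. The total variations of the $\gamma_n$ are bounded, and $\int e^{-nx}|\gamma_n|(dx)\to0$.

**(A2)** For every $\kappa\ge2$ there is $c>0$ such that, for large $n$ and every polynomial $g$ in $r$ variables of total degree at most $n$,

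$$\Big|\int g(x)\prod_{i=1}^re^{-\kappa nx_i}\gamma_n(dx_i)\Big|\le e^{-cn}\sup_{\Sigma_b}|g|.$$

Define

$$R_N=\mathbb E_P\tau_1=n\sum_jp_j(1-p_j)^{N-1},$$

$$\beta_N=n\int_0^1(1-x)^{N-1}\ell(dx),\qquad h_N=n\int(1-x)^{N-1}e^{-\kappa nx}\gamma_n(dx).$$

For $N\ge n$ we have $\mathbb E_P(\tau_1)_{[2]}\le\{n\sum_jp_j(1-p_j)^{N-2}\}^2\le(R_N+2)^2$. Hence

$$\operatorname{Var}_P\tau_1\le5R_N+4.\tag{8}$$

**Proposition 2.** *Let $(\gamma_n)$ be admissible, let $N=N_n>n$, and let $\varepsilon>0$. There exist constants $\kappa\ge2$ and $\delta>0$, priors $\Pi_n\in\mathcal M_n$, and, jointly with $P\sim\Pi_n$, random variables $s\in[\delta,1/\delta]$ and $t\in S_r$ and an event $\mathcal A_n$ of probability at least $1-2\varepsilon$, on which*

$$M_{1,n}=s\beta_n+O_p(n^{\alpha/2}),\qquad R_N=s(\beta_N+th_N)+O_p\Big(\sqrt{\tfrac nN(\beta_N+|h_N|)}\Big).\tag{9}$$

*Given $\mathcal A_n$, up to $o(1)$ in total variation, $t$ is uniform on $S_r$ and independent of $s$.*

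### C.2. A representation of the Pitman–Yor prior

For a configuration $\xi$ of positive numbers, let $|\xi|$ be their sum. For $|\xi|\le1$ and a finite probability vector $u$, let $P(u,\xi)$ consist of the masses $(1-|\xi|)u$ and the points of $\xi$.

Let $J$ be a Poisson process with intensity $x^{-1-\alpha}dx$, and let $T=|J|$. Then $\Pi_0$ is the law of $J/T$ after tilting by $T^{-\theta}$ (Pitman and Yor [15, Proposition 14]). Put $s=T^{-\alpha}$. Each ordered choice of $k$ distinct cells writes $P$ as $P(u,\xi)$, with $\xi$ the remaining masses. For $H\ge0$,

$$\mathbb E_0\sum_{\text{choices}}H(s,u,\xi)=C_*\iint\mathbb E^s\Big\{\frac{H(s,u,\xi)\,I(|\xi|<1)}{(1-|\xi|)^{1+k\alpha}}\Big\}\,s^{\theta/\alpha+k-1}\prod_{i=1}^ku_i^{-1-\alpha}\,du\,ds.\tag{10}$$

Here $C_*$ is a constant, and under $\mathbb E^s$ the process $\xi$ is Poisson with intensity $sx^{-1-\alpha}dx$. To obtain (10), apply the multivariate Mecke formula to $J$. Replace the $k$ chosen points by their direction $u$ and the overall total $T$, and rescale the remaining points by $T$.

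### C.3. Proof of Proposition 2

*Step 1: a perturbed measure.* We may assume $2\varepsilon\le\min(1-b,1/2)$. Choose $k$, and then $\delta\le\varepsilon$, so that with $\mathbb P_0$-probability at least $1-\varepsilon$ the ranked masses satisfy

$$p_1+\cdots+p_k>1-\varepsilon,\qquad p_k>p_{k+1}+2\delta,\qquad\delta<s<1/\delta.$$

Set $\kappa=\max\{2,10(C_0+1)/\delta\}$, with $C_0$ from Lemma 2.

We may assume that $\gamma_n$ has no mass near zero. Indeed, move any atom at $0$ to a point $x_n>0$, and delete the part on $(0,x_n)$. For small enough $x_n$ this preserves (A1), preserves (A2) for our $\kappa$, and changes $h_N$ by less than the error in (9). Then $\sigma(dx)=x^{-1}e^{-\kappa nx}\gamma_n(dx)$ is a finite signed measure.

Given $s$, $t\in S_r$ and $y\in[0,1]$, let $\zeta$ and $\eta$ be independent Poisson processes with respective intensities

$$sx^{-1}(1-e^{-\kappa nx})\,\ell(dx)\qquad\text{and}\qquad sx^{-1}e^{-\kappa nx}(\ell+yt\gamma_n)(dx).$$

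At $y=0$, the process $\xi=\zeta+\eta$ has the intensity in (10). A Chernoff bound with parameter $\kappa n/2$, together with (A1), gives uniformly for $s\le1/\delta$

$$\mathbb P(|\eta|>\delta/4)\le\exp\Big\{-\frac{\kappa n\delta}{8}+\frac{s\kappa n}{2}\int e^{-\kappa nx/2}\,d(\ell+|\gamma_n|)\Big\}\le e^{-\kappa n\delta/9}.\tag{11}$$

Let $\nu$ be the measure

$$C_*(1-|\zeta|)^{-1-k\alpha}s^{\theta/\alpha+k-1}\prod_iu_i^{-1-\alpha}\,\mathbb P^s(d\zeta)\,du\,ds,$$

restricted to the set where

$$\delta<s<1/\delta,\quad u_1>\cdots>u_k,\quad|\zeta|<\varepsilon,\quad(1-|\zeta|)u_k>2\delta+\max\zeta.$$

We can realize $\zeta$ as a thinning of $\xi$ that increases to $\xi$ as $n\to\infty$. By Fatou's lemma and (10), the mass of $\nu$ is then at least $1-\varepsilon-o(1)$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\delta/2]$ and to $0$ on $[\delta,\infty)$. Define $\Pi^*$ as follows: take $(s,u,\zeta)$ from $\nu$, take $t$ uniform on $S_r$, take $\eta$ with $y=1$, weight by $\chi(|\eta|)$, and map to $P(u,\zeta+\eta)$. We claim that, uniformly over nonnegative $q\in V_n$,

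$$\int q\,d\Pi^*\le\{1+o(1)\}\,\mathbb E_0q.\tag{12}$$

*Step 2: a differential inequality.* Fix $(s,\zeta)$ as above. For any finite probability vector $u$, put

$$\Phi_u(\eta)=\chi(|\eta|)\,q(P(u,\zeta+\eta)),\qquad F_u(y)=\mathbb E\,\Phi_u(\eta).$$

The expectation includes the average over $t\in S_r$, and $\Phi_u(\eta)=0$ when $|\eta|\ge\delta$.

For a bounded functional of a Poisson process with intensity $\lambda+y\sigma$, where $\sigma$ is a finite signed measure, the $r$-th derivative of its mean in $y$ is $\int\mathbb E D^r_x\Phi\,\sigma^{\otimes r}(dx)$ (Last and Penrose [10, Chapter 19]). Here $D_x^r$ is the iterated difference for adding the points $x_1,\ldots,x_r$. Since $t^r=1$,

$$F_u^{(r)}(y)=s^r\,\mathbb E\int\frac{D_x^r\Phi_u(\eta)}{x_1\cdots x_r}\prod_ie^{-\kappa nx_i}\gamma_n(dx_i).\tag{13}$$

If $r=2$, the average over signs also gives $F_u'(0)=0$.

For $|\eta|<\delta$, put $B=1-|\zeta|-|\eta|\ge b$. The function $Q(x)=q(P(u,\zeta+\eta+\sum_i\delta_{x_i}))$ is a nonnegative polynomial of degree at most $n$ on $\Sigma_B$. Markov's inequality on a simplex [20] bounds the gradient of a polynomial of degree $n$ by $Cn^2$ times its supremum norm. So the quotient in (13) is at most $Cn^{2r}\|q\|_\infty$ in modulus.

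When $|\eta|\le\delta/4$ and $\sum x_i\le\delta/4$, the quotient equals the divided difference $g$ of $Q$. This is a polynomial with $\sup_{\Sigma_b}|g|\le Cn^{2r}\sup_{\Sigma_B}Q$. On the region $\sum x_i>\delta/4$, the exponential weight in (13) is at most $e^{-\kappa n\delta/4}$.

To bound $\sup Q$, define an operator on functions of $u$ by

$$(\mathcal RG)_u=\int_{n^{-3}}^{1-n^{-3}}G_{(v,(1-v)u)}\,dv.$$

Every value of $Q$ has the form $q(P(u',\zeta+\eta))$, where $u'$ arises from $u$ by $r$ maps $u\mapsto(v,(1-v)u)$. This is a nonnegative polynomial of degree at most $n$ in each $v$. By Markov's inequality, such a polynomial is at least half its maximum on an interval of length $1/(4n^2)$. Hence $\sup_{\Sigma_B}Q\le Cn^{2r}(\mathcal R^r\Phi(\eta))_u$ for $|\eta|\le\delta/4$.

Now apply (A2) to $g$, and use (11) and the choice of $\kappa$ for the remainders. We obtain

$$|F_u^{(r)}(y)|\le e^{-cn/2}(\mathcal R^rF(y))_u+e^{-(C_0+1)n}\|q\|_\infty.$$

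By Taylor's formula, $\bar F_u=\sup_{0\le y\le1}F_u(y)$ satisfies

$$\bar F\le F(0)+e^{-cn/2}\mathcal R^r\bar F+e^{-(C_0+1)n}\|q\|_\infty.$$

The operator $\mathcal R$ is positive, $\mathcal R1\le1$, and $\bar F\le\|q\|_\infty$. Iterate a fixed number $l_0\ge2(C_0+1)/c$ of times and apply Lemma 2. This gives

$$F(1)\le\sum_{l=0}^{l_0-1}e^{-cln/2}\mathcal R^{rl}F(0)+Ce^{-n}\mathbb E_0q.\tag{14}$$

*Step 3: comparison with $\Pi_0$.* Integrate (14) against $\nu$. The left side becomes $\int q\,d\Pi^*$.

In the term $l=0$, the masses $(1-|\xi|)u$ are the $k$ largest, in decreasing order, and $(1-|\zeta|)^{-1-k\alpha}\le(1-|\xi|)^{-1-k\alpha}$. By (10), this term is at most $\mathbb E_0q$.

For $1\le l<l_0$, the operator $\mathcal R^{rl}$ produces a vector $u'$ of length $k+rl$. Its coordinates are at least $n^{-C}$. Its Lebesgue density is at most $n^C$, since each Jacobian is a fixed power of $1-v$. Moreover $|\xi|\le1/2$ and $s\in[\delta,1/\delta]$. Apply (10) with $k+rl$ cells, restricted to chosen masses of at least $n^{-C}/2$. Any $P$ has at most $(2n^C)^{k+rl}$ such choices. Therefore $\int\mathcal R^{rl}F(0)\,d\nu\le n^{C'}\mathbb E_0q$, and (12) follows.

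*Step 4: exact matching.* By (12), the linear functional

$$\mathcal L(q)=\mathbb E_0q-(1-\varepsilon)\int q\,d\Pi^*$$

is strictly positive on every nonzero nonnegative $q\in V_n$. It therefore lies in the convex cone generated by the evaluations $q\mapsto q(P)$. Otherwise, separation in finite dimension would give a nonzero $q\ge0$ with $\mathcal L(q)\le0$.

So $\mathcal L$ is integration against a finitely supported positive measure $\Pi'$. The measure $\Pi_n=(1-\varepsilon)\Pi^*+\Pi'$ agrees with $\Pi_0$ on $V_n$. Since $1\in V_n$, it is a probability measure in $\mathcal M_n$.

*Step 5: behaviour of the prior.* Let $\mathcal A_n$ be the event that $P$ is drawn from the first component. By (11), its probability is at least $(1-\varepsilon)^2-o(1)$, and the claim about $t$ holds.

On $\mathcal A_n$, the $k$ large masses exceed $\delta$ and contribute at most $n(1-\delta)^{N-1}$ to $R_N$. The remaining masses have a bounded density with respect to the law of the Poisson process $\zeta+\eta$. Under that law, the sum of $nx(1-x)^{N-1}$ over points $x<1$ has mean $s(\beta_N+th_N)$. Its variance is at most $n/N$ times its mean, since each summand is at most $n/N$. This proves the second part of (9).

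For the first part, repeat this argument with $N=n$ and use (8). Here $h_n=o(1)$: approximate $(1-x)^{n-1}$ by a polynomial of degree $\lfloor n/2\rfloor$ using (5), and apply (A2) to its $r$-fold tensor power. ∎

## Appendix D: Proofs of the negative statements and of Theorem 2 ii)

Along subsequences, we may assume that either $N=O(n^2)$ or $N/n^2\to\infty$. We also need the following fact. If $N/n\to\infty$ and $\mathbb E_\Pi\tau_1=O(1)$, then

$$\mathbb P_\Pi(\tau_1=0)=\mathbb E_\Pi e^{-R_N}+o(1).\tag{15}$$

Indeed, given $M_{1,N}$, the variable $\tau_1$ is hypergeometric, and by (6) it is asymptotically Poisson$(nM_{1,N}/N)$. Applying (8) with sample size $N$ gives $nM_{1,N}/N-R_N\to0$ in $L^2$. By Lemma 4 and monotonicity in $N$, the conditions for (15) hold on $\mathcal M_n$ when $\alpha=1/2$ and $N\ge cn^2$.

### D.1. The case $N=O(n^2)$

Let $\alpha\ge1/2$ and $r=2$, and fix a small $\rho>0$. Choose $b<1$ and $0<y_0\le\sqrt b/2$ such that $2(b-2y_0^2)^{-1/2}\le2+\rho$. Let $\gamma_n$ be the image under $y\mapsto y^2$ of

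$$(\rho n)^{2\alpha-1}\cos\{(\sqrt2+3\rho)ny\}\Big(\frac{\sin\rho ny}{\rho ny}\Big)^2dy,\qquad|y|\le\sqrt{b/2}.$$

The measure $\ell$ is the image of $|y|^{1-2\alpha}dy$, so $|\gamma_n|\le\ell$. The total variation of $\gamma_n$ is $O(n^{2\alpha-2})$. Thus (A1) holds.

The product of the two trigonometric factors is $\mathbb Ee^{iWy}$, for a symmetric random variable $W$ with

$$(\sqrt2+\rho)n\le|W|\le(\sqrt2+5\rho)n.$$

Let $|g|\le1$ on $\Sigma_b$, and put $G(y)=g(y_1^2,y_2^2)$. This polynomial has degree at most $2n$, and it is bounded by $1$ on the disc $|y|^2\le b$. For (A2), it suffices to show that

$$\int_{[-\sqrt{b/2},\sqrt{b/2}]^2}G(y)e^{-\kappa n|y|^2+i\langle\omega,y\rangle}dy=O(e^{-cn})$$

uniformly over $|\omega|\ge(2+\sqrt2\rho)n$.

Rotate so that $\omega$ points along the first axis, and restrict to $[-y_0,y_0]^2$ at a cost of $O(e^{-\kappa ny_0^2})$. Bernstein's ellipse bound implies that a polynomial of degree $2n$ bounded by $1$ on $[-R,R]$ has modulus at most $\exp\{2nh/\sqrt{R^2-x^2}\}$ at $x+ih$, for $|x|<R$ and $h\ge0$. Take $R^2=b-y_0^2$. At $y_1=x+ih$ with $|x|\le y_0$, the integrand then has modulus at most

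$$\exp\big[-n\{(\sqrt2-1)\rho h+\kappa(x^2-h^2)\}\big].$$

Replace the segment $[-y_0,y_0]$ by the other three sides of a rectangle of small fixed height. The bound is exponentially small on each side, which proves (A2).

Next we estimate $h_N$, for $N/n\to\infty$. Replacing $(1-y^2)^{N-1}$ by $e^{-(N-1)y^2}$, and integrating over the whole line, changes the integral by $O(N^{-3/2})$. With $N'=N-1+\kappa n$,

$$h_N=n(\rho n)^{2\alpha-1}\Big\{\sqrt{\pi/N'}\ \mathbb Ee^{-W^2/(4N')}+O(N^{-3/2})\Big\},\qquad\frac{W^2}{4N'}\le\frac{(1+4\rho)^2n^2}{2N}.\tag{16}$$

Suppose that $\alpha>1/2$ and $N\ge(1+\varepsilon_1)N^*$, and take $(1+4\rho)^2<1+\varepsilon_1$. Then (16) gives $h_N\ge n^{\alpha-1/2+c}$, whereas $a=O(n^{2\alpha-1}\log n)$. So $h_N/\sqrt a\to\infty$. Comparing the products that define $w$ and $\beta_N/\beta_n$ gives $w\beta_n=\beta_N\{1+O(1/n)\}$. Also $|h_N|\le\beta_N\asymp a$. By (8) and (9), on $\mathcal A_n$,

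$$\tau_1-\hat\tau_1=st\,h_N+O_p(\sqrt a).$$

Since $\varepsilon$ in Proposition 2 is arbitrary, (3) follows. By (2), the event in (3) has $\mathbb P_0$-probability at most $K^{-2}$. Hence $\Delta_{n,N}\to1$.

Suppose now that $\alpha=1/2$ and $N\asymp n^2$. By (16), $h_N/\beta_N\ge c_1$ for large $n$, where $c_1\in(0,1)$ does not depend on $\varepsilon$ or $\kappa$. By (9), (15) and the symmetry of $t$,

$$\mathbb P_{\Pi_n}(\tau_1=0)\ge\mathbb E_0\{e^{-\hat\tau_1}\cosh(c_1\hat\tau_1)\}-2\varepsilon-o(1).$$

By Lemma 5 and (2), $\mathbb P_0(\tau_1=0)=\mathbb E_0e^{-\hat\tau_1}+o(1)$. Along a subsequence, $\hat\tau_1$ has a finite positive limit in law. Taking $\varepsilon$ small shows that $\Delta_{n,N}\not\to0$.

### D.2. The case $N/n^2\to\infty$

Moment bounds of the following kind go back, in species problems, to Harris [9]. We use the Gauss–Radau rule for the weight $x^{-\alpha}(1-x)^\beta$ on $[0,1]$, where $\beta>-1$. It has positive weights at nodes $0<x_1<\cdots<x_L$, and it is exact up to degree $2L$. It satisfies $x_1\ge cL^{-2}$, and its weight at zero is

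$$\frac{\Gamma(1-\alpha)\Gamma(2-\alpha)\,L!\,\Gamma(L+\beta+1)}{\Gamma(L+2-\alpha)\Gamma(L+\beta+2-\alpha)}\sim\Gamma(1-\alpha)\Gamma(2-\alpha)L^{2\alpha-2}.\tag{17}$$

See Szegő [19, Section 4.5 and Theorem 8.1.2].

*Upper bound.* Take $\beta=\theta+\alpha-1$ and $L=\lfloor(n-1)/2\rfloor$. Interpolate $(1-x)^{N-1}$ simply at $0$ and doubly at the other nodes. The interpolant has degree at most $n-1$. It lies above the function, because the derivative of order $2L+1$ is nonpositive. So for every $\Pi\in\mathcal M_n$, the quantity $\mathbb E_\Pi\tau_1/n$ is at most the quadrature sum for the Beta$(1-\alpha,\theta+\alpha)$ law.

By the first claim of Lemma 3, and since $Nx_1\to\infty$, the nonzero nodes contribute $o(n^{2\alpha-2})$. The node at zero contributes (17) divided by $B(1-\alpha,\theta+\alpha)$. Finally,

$$a\sim\frac{n\,\Gamma(1-\alpha)N^{\alpha-1}}{B(1-\alpha,\theta+\alpha)}.$$

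This gives the upper bound in Theorem 2 ii).

*Lower bound.* Take $r=1$, fix $b<1$, and let $L=\lceil n/(2b)\rceil$. Let $G_n$ be the Gauss–Radau measure for $\ell$ on $[0,b]$, and put $\gamma_n=G_n-\ell|_{[0,b]}$. Lemma 3 gives (A1).

The function $e^{-\kappa n\sin^2(t/2)}$ is the characteristic function of the difference of two independent Poisson$(\kappa n/4)$ variables. As in (5), $e^{-\kappa nx}$ is therefore within $e^{-cn}$ of a polynomial of degree $2L-n$ on $[0,1]$. Exactness of the rule gives (A2).

By (17),

$$\beta_N+h_N\ge nG_n\{0\}\sim\Gamma(1-\alpha)\Gamma(2-\alpha)(4b^3)^{1-\alpha}n^{2\alpha-1}.$$

Both $\beta_N$ and $n/N$ are $o(n^{2\alpha-1})$, and $\beta_n\sim\Gamma(1-\alpha)n^\alpha$. So (9) shows that, on $\mathcal A_n$,

$$R_N\ge\{1-o_p(1)\}\,\Gamma(2-\alpha)(4b^3/n)^{1-\alpha}M_{1,n}.\tag{18}$$

Since $M_{1,n}/n^\alpha$ is bounded in $L^2$, restricting to $\mathcal A_n$ loses a fraction $O(\sqrt\varepsilon)$ of its mean. Take expectations and divide by $a\sim(n/N)^{1-\alpha}\mathbb E_0M_{1,n}$. Letting $\varepsilon\to0$ and then $b\to1$ completes the proof of Theorem 2.

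If $\alpha>1/2$, then (8) and (18) show that $\tau_1\ge cn^{2\alpha-1}$ on $\mathcal A_n$, apart from an event of vanishing probability. Meanwhile $\hat\tau_1=o_p(n^{2\alpha-1})$. This gives (3), and hence $\Delta_{n,N}\to1$.

If $\alpha=1/2$, then (15) and (18) keep $\mathbb P_{\Pi_n}(\tau_1>0)$ bounded away from zero, whereas $\mathbb P_0(\tau_1>0)\le a\to0$. This completes the proof of Theorem 1. ∎
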